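# A short convergence analysis of a Jacobian-free method for nonlinear systems, with a correction of its order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Singh and Kumar state that their four-step Traub–Steffensen-type method has order five for systems of nonlinear equations. This statement cannot be proved at full strength, because it is false: for a quadratic system in two unknowns, there are starting points arbitrarily close to a simple zero from which the order is exactly four. We prove a corrected theorem from one second-order Taylor formula. At a simple zero of a $C^3$ map, the local order is at least four. With the integral divided difference, a fifth-order estimate holds on a neighborhood of the zero if and only if the normalized second derivative satisfies an explicit quartic identity. The identity is automatic for scalar equations. A known scheme, which needs one more pair of triangular solves, attains order five without it.

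**Keywords:** nonlinear systems, Traub–Steffensen method, divided differences, order of convergence, counterexample.

## 1 Introduction

Let $G=(g_1,\dots,g_m)^T:D\to\mathbb R^m$, where $D\subseteq\mathbb R^m$ is open. Let $t^*$ be a simple zero, so that $G(t^*)=0$ and $G'(t^*)$ is invertible. Newton's method approaches $t^*$ by repeating the step $t\mapsto t-G'(t)^{-1}G(t)$. Methods of Traub–Steffensen type [5, 7] avoid the Jacobian by using a divided difference. Two standard choices are the integral form

$$[u,v;G]=\int_0^1G'\big(v+s(u-v)\big)\,ds \tag{1.1}$$

and the componentwise form

$$[u,v;G]_{ij}=\frac{g_i(u_1,\dots,u_j,v_{j+1},\dots,v_m)-g_i(u_1,\dots,u_{j-1},v_j,\dots,v_m)}{u_j-v_j}, \tag{1.2}$$

where the quotient is read as a partial derivative if $u_j=v_j$. Both satisfy $[u,v;G](u-v)=G(u)-G(v)$. They coincide when $G$ is *separable*, meaning that each $g_i$ is a sum of functions of one variable.

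Sharma, Singh and Kumar [6] proposed a scheme that needs only one divided difference per iteration. Fix $\beta\ne0$, write $t=t^{(k)}$ and $t^+=t^{(k+1)}$, and put $L=[t+\beta G(t),\,t-\beta G(t);G]$. The scheme is

$$\begin{aligned}
w&=t-L^{-1}G(t),\qquad y=w-L^{-1}G(w),\qquad z=w+L^{-1}G(w),\\
t^+&=w-L^{-1}\big(-3G(w)+3G(y)+2G(z)\big).
\end{aligned}\tag{1.3}$$

Their main result [6, Theorem 2] asserts that, for sufficiently smooth $G$ and any $m$, the iterates converge with order five from every starting point close enough to $t^*$. Their argument uses (1.1) and expands the intermediate quantities through degree five. We know of no other proof of the assertion and no earlier correction.

We say that a method has *order at least $p$ at $t^*$* if it is well defined near $t^*$ and

$$\|t^+-t^*\|\le C\|t-t^*\|^p$$

for some constant $C$ and all $t$ near $t^*$. For $p>1$ this implies local convergence, since in a small enough ball each step at least halves the error.

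**The assertion of [6] is true for $m=1$ and false for every $m\ge2$.** We therefore give a short proof of the corrected statement, together with a counterexample to the original one. The simplification comes from leaving $L^{-1}$ unexpanded and expressing all of (1.3) through the single map $x\mapsto x-L^{-1}G(x)$.

Related losses of order are known. Grau-Sánchez, Noguera and Amat [4] showed that replacing (1.1) by (1.2) can lower the order of a method. That is not the cause here, since in our counterexample both operators equal the exact Jacobian. The cause is one familiar from Runge–Kutta theory [3]: distinct compositions of derivatives can become equal in dimension one. The map $x\mapsto x-L^{-1}G(x)$ is also classical, being the basis of the methods with a frozen derivative or divided difference [2, 5, 7].

Section 2 treats scalar equations, then systems, and then the counterexample. Section 3 discusses efficiency and how to recover order five. Section 4 checks the counterexample directly and explains why the tests in [6] showed order five. Section 5 concludes.

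## 2 Analysis of method

Throughout, $G$ is of class $C^3$ and $t^*$ is a simple zero. After a translation we may take $t^*=0$, so that each iterate is its own error. Put

$$r=\|t\|,\qquad A_i=\frac1{i!}\,G'(0)^{-1}G^{(i)}(0).$$

Constants in $O(\cdot)$ may depend on $G$ and $\beta$, but not on $t$.

For either divided difference, $L_{ij}$ is a mean of $\partial_jg_i$ over points of norm $O(r)$. Hence $L=G'(0)+O(r)$, and for small $r$ the inverse exists and equals $G'(0)^{-1}+O(r)$. Define a linear map $E$ and a symmetric bilinear map $Q$ by

$$E=I-L^{-1}G'(0)=O(r),\qquad Q=\tfrac12L^{-1}G''(0)=A_2+O(r). \tag{2.1}$$

Taylor's formula for $G$ gives, uniformly for small $t$,

$$\varphi(x):=x-L^{-1}G(x)=Ex-Q(x,x)+O(\|x\|^3). \tag{2.2}$$

**Lemma 1.** *For any $m$ and either divided difference, the step (1.3) is well defined for small $r$. Moreover $w=O(r^2)$, $y=Ew-Q(w,w)+O(r^6)=O(r^3)$, and*

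$$t^+=Ey-4Q(w,w)+8Q(w,y)+O(r^6). \tag{2.3}$$

*Proof.* We have $w=\varphi(t)$, $y=\varphi(w)$ and $z=2w-y$. The estimates for $w$ and $y$ follow from (2.1) and (2.2). In particular $w,y,z$ are $O(r^2)$ and lie in $D$.

Substitute $L^{-1}G(x)=x-\varphi(x)$ in the last line of (1.3) and apply (2.2):

$$\begin{aligned}
t^+&=-4\varphi(w)+3\varphi(y)+2\varphi(z)\\
&=E(-4w+3y+2z)+4Q(w,w)-3Q(y,y)-2Q(z,z)+O(r^6)\\
&=Ey-4Q(w,w)+8Q(w,y)-5Q(y,y)+O(r^6).
\end{aligned}$$

Since $Q(y,y)=O(r^6)$, this is (2.3). ∎

For the integral form (1.1), the symmetry of the two nodes about $t$ gives the standard estimate (compare [4])

$$L=\tfrac12\int_{-1}^1G'\big(t+s\beta G(t)\big)\,ds=G'(0)+G''(0)(t,\cdot)+O(r^2),$$

because the term linear in $s$ integrates to zero. Since $E=L^{-1}(L-G'(0))$, this and (2.2) yield

$$E=2Q(t,\cdot)+O(r^2),\qquad w=A_2(t,t)+O(r^3). \tag{2.4}$$

We first recover the scalar result [6, Theorem 1], including its error constant.

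**Theorem 1.** *Let $m=1$, and let $G$ be of class $C^4$ near its simple zero $0$. Then (1.3) has order at least five, and*

$$t^+=(14A_2^4+4A_2^2A_3)\,t^5+O(r^6).$$

*Proof.* The two divided differences coincide, and $E$ and $Q$ are numbers. Inserting the expression for $y$ in (2.3) gives

$$t^+=w\,(E^2-4Qw+7EQw)+O(r^6).$$

Taking one more term in (2.2), we have $w=Et-Qt^2-A_3t^3+O(r^4)$. Hence, by (2.1) and (2.4),

$$E^2-4Qw=(E-2Qt)^2+4QA_3t^3+O(r^4)=4A_2A_3t^3+O(r^4).$$

Finally, $7EQw=14A_2^3t^3+O(r^4)$ and $w=A_2t^2+O(r^3)$. ∎

### 2.1 Generalized method

For general $m$, write $a\circ b=A_2(a,b)$. This product is commutative, but it need not be associative. Put

$$P(x)=x\circ\big(x\circ(x\circ x)\big)-(x\circ x)\circ(x\circ x).$$

The condition $P\equiv0$ is the fourth-power associativity identity of nonassociative algebra [1]. It always holds when $m=1$.

**Theorem 2.** *Let $G$ be of class $C^3$ near its simple zero $0\in\mathbb R^m$.*

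1. *With either divided difference, (1.3) has order at least four.*
2. *With (1.1), and hence also with (1.2) when $G$ is separable,*
$$t^+=4P(t)+O(r^5). \tag{2.5}$$
*In this case the order is at least five if and only if $P\equiv0$.*

*Proof.* By Lemma 1, $t^+=Ey-4Q(w,w)+O(r^5)=O(r^4)$, which proves the first part.

For the second part, (2.1) and (2.4) give $w=t\circ t+O(r^3)$ and then $y=2\,t\circ(t\circ t)+O(r^4)$. Therefore

$$Ey=4\,t\circ\big(t\circ(t\circ t)\big)+O(r^5),\qquad Q(w,w)=(t\circ t)\circ(t\circ t)+O(r^5),$$

which proves (2.5). Since $P$ is homogeneous of degree four, $P(t)=O(r^5)$ holds exactly when $P\equiv0$. ∎

*Remark 1.* This locates the error in [6]. There, with $\sigma$ denoting the error, both terms of $P(\sigma)$ are written as $A_2^3\sigma^4$. For instance, the term $5A_2^3\sigma^4$ in equation (2.28) of [6] stands for

$$4\,\sigma\circ(\sigma\circ(\sigma\circ\sigma))+(\sigma\circ\sigma)\circ(\sigma\circ\sigma).$$

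Once the two expressions are identified, the quartic term in (2.5) appears to cancel.

### 2.2 Counterexample

Failure of a fifth-order estimate on a neighborhood does not by itself determine the order of individual sequences, which might approach the zero along directions where $P$ vanishes. We therefore follow entire sequences for the map

$$G(t_1,t_2)=(t_1+t_2^2,\;t_2+t_1^2)^T. \tag{2.6}$$

**Theorem 3.** *Apply (1.3) to (2.6), with any $\beta\neq0$ and either divided difference. Let $d\in\mathbb R^2$ satisfy $d_1d_2\ne0$ and $|d_1|\ne|d_2|$. There are constants $c,C>0$ and an open set $S$, containing $sd$ for all sufficiently small $s\ne0$, such that every sequence starting in $S$ converges to the simple zero $0$ and satisfies*

$$0<c\,\|t^{(k)}\|^4\le\|t^{(k+1)}\|\le C\,\|t^{(k)}\|^4\qquad(k\ge0). \tag{2.7}$$

*Proof.* The map is separable, $G'(0)=I$, and $a\circ b=(a_2b_2,\,a_1b_1)^T$. Thus

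$$t\circ(t\circ(t\circ t))=(t_1t_2^3,\;t_1^3t_2)^T,\qquad (t\circ t)\circ(t\circ t)=(t_1^4,\;t_2^4)^T, \tag{2.8}$$

and (2.5) becomes

$$t^+=4(t_2^3-t_1^3)\,(t_1,\,-t_2)^T+O(r^5). \tag{2.9}$$

The leading term preserves the ratio $\rho(t)=|t_2/t_1|$. Put $\theta=\rho(d)$ and $\varepsilon=\frac12\min\{\theta,|1-\theta|\}$, and for small $\delta>0$ let

$$S=\big\{t:\ 0<|t_1|<\delta,\quad |\rho(t)-\theta|+|t_1|^{1/2}<\varepsilon\big\}.$$

This set is open and contains $sd$ for small $s\ne0$.

On $S$, the ratio $\rho$ lies in a fixed compact interval that excludes $1$. Hence $\|t\|$ is comparable to $|t_1|$, and $|t_2^3-t_1^3|$ is comparable to $|t_1|^3$, with constants independent of $\delta$. So (2.9) can be written as

$$t^+=4(t_2^3-t_1^3)\,\big(t_1+O(t_1^2),\;-t_2+O(t_1^2)\big)^T.$$

Consequently there is a constant $K$ such that, for all small $\delta$ and all $t\in S$,

$$K^{-1}t_1^4\le|t_1^+|\le Kt_1^4,\qquad |\rho(t^+)-\rho(t)|\le K|t_1|. \tag{2.10}$$

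Decrease $\delta$ so that $K\delta^3\le\frac12$ and $K\delta^{1/2}+K^{1/2}\delta^{3/2}\le1$. Then $0<|t_1^+|\le\frac12|t_1|$ and

$$|\rho(t^+)-\theta|+|t_1^+|^{1/2}\le|\rho(t)-\theta|+K|t_1|+K^{1/2}t_1^2\le|\rho(t)-\theta|+|t_1|^{1/2}<\varepsilon .$$

Thus the iterates remain in $S$ and tend to $0$, and (2.7) follows from (2.10). ∎

By (2.7), these sequences have $Q$-order exactly four. Also $\log\|t^{(k+1)}\|/\log\|t^{(k)}\|\to4$, so their $R$-order is four as well (see [5] for both notions). For $m>2$, append the components $g_j(t)=t_j$, $3\le j\le m$. The extra coordinates vanish after one step and do not affect the first two, so the counterexample extends to every $m\ge2$.

*Remark 2.* No other constant weights $(a_1,a_2,a_3)$ in place of $(-3,3,2)$ give order five for (2.6). By (2.2),

$$\varphi(y)=Ey+O(r^5),\qquad \varphi(z)=2y-Ey-2Q(w,w)+O(r^5),$$

so the general last step is

$$t^+=(1-a_1-2a_3)w+(a_1-a_2+3a_3)y+(a_2-a_3)Ey-2a_3Q(w,w)+O(r^5).$$

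For order five, the terms of degrees two and three force the first two coefficients to vanish. The two quartic maps in (2.8) are linearly independent, so the last two coefficients must vanish as well. This gives $a_2=a_3=0$, and then both $a_1=1$ and $a_1=0$, a contradiction.

## 3 Computational efficiency

In [6], methods are compared through an index proportional to $(\log p)/\mathcal C$, where $p$ is the order and $\mathcal C$ is the cost of one iteration. For general systems, (1.3) must be assigned $p=4$. This multiplies its stated index by $\log4/\log5\approx0.861$.

Order five can be recovered by changing the last two steps:

$$w=t-L^{-1}G(t),\quad y=w-L^{-1}G(w),\quad z=y-L^{-1}G(y),\quad t^+=z-L^{-1}G(z). \tag{3.1}$$

This is the frozen Steffensen iteration, taken here with a central difference. Neither the construction nor its order is new [2, 5, 7], but the proof is immediate from (2.2).

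**Theorem 4.** *Let $G$ be of class $C^3$ near its simple zero $0\in\mathbb R^m$. With either divided difference, (3.1) has order at least five.*

*Proof.* By (2.1) and (2.2), there is a constant $K$ such that $\|\varphi(x)\|\le Kr\|x\|$ whenever $r$ is small and $\|x\|\le r$. If also $Kr\le1$, four applications give $\|t^+\|\le K^4r^5$. ∎

The schemes (1.3) and (3.1) each use six values of $G$, one divided difference and one LU factorization. The first needs three pairs of triangular solves and the second needs four. The extra pair costs $m(m-1)$ products and $m$ quotients, whereas the factorization costs about $m^3/3$ products. In this cost model, the ratio of the index of (3.1) to the index claimed for (1.3) tends to one as $m\to\infty$.

## 4 Examples

All calculations in this section are exact.

*Example 1.* The quartic error can be checked independently of Section 2. For (2.6), both divided differences give $L=G'(t)$ for every $\beta$. At $t=(s,0)^T$ we have $L^{-1}(a,b)^T=(a,\,b-2sa)^T$, and so

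$$w=(0,\,s^2)^T,\qquad y=(-s^4,\,2s^5)^T,\qquad z=(s^4,\,2s^2-2s^5)^T.$$

Then

$$-3G(w)+3G(y)+2G(z)=(4s^4-16s^7+20s^{10},\;\;s^2+2s^5+5s^8)^T,$$

and therefore

$$t^+=(-4s^4+16s^7-20s^{10},\;\;6s^5-37s^8+40s^{11})^T.$$

The leading term agrees with (2.9).

The next three examples cover all six tests for which [6] reports a computed order of five.

*Example 2.* The first test in [6] is

$$G(t)=(t_1+e^{t_2}-\cos t_2,\;\;3t_1-t_2-\sin t_1)^T,\qquad t^*=0.$$

This map is separable, and its only nonzero second partial derivative at $0$ is $\partial_2^2g_1$. Hence $a\circ b=a_2b_2\,q$ for a fixed vector $q$. Both terms of $P(x)$ equal $x_2^4q_2^2\,q$, so Theorem 2 gives order at least five.

*Example 3.* Let $\mathbf 1=(1,\dots,1)^T$. In tests 2, 4, 5 and 6 of [6], the starting point is a multiple of $\mathbf 1$, and $G(s\mathbf 1)=\gamma(s)\mathbf 1$ for a scalar function $\gamma$. The identity $[u,v;G](u-v)=G(u)-G(v)$ shows that $L$ acts on $\mathbf 1$ as the corresponding divided difference of $\gamma$. These runs are therefore runs of the scalar method.

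*Example 4.* Test 3 of [6] has the form $G(t)=t-\mathbf 1+\psi(t)b$, with $\psi$ scalar and $b$ a fixed vector. Here $L=I+ba^T$ for some vector $a$, so the equation $L(t-w)=G(t)$ places $w$ on the line $\mathbf 1+\mathbb Rb$. The map $G$ sends this line into $\mathbb Rb$, and $L$ preserves $\mathbb Rb$. Hence all later points lie on the line and, as in Example 3, the method is scalar after its first iteration.

## 5 Conclusions

One second-order Taylor formula determines the quartic error term of the method of [6]. At a simple zero of a $C^3$ map, the order is at least four. With the integral divided difference, it is at least five precisely when

$$x\circ(x\circ(x\circ x))=(x\circ x)\circ(x\circ x)\qquad\text{for all }x.$$

The scalar theorem of [6] is thus confirmed. Its extension to arbitrary systems fails already for the quadratic map (2.6), and no change of the three weights repairs it. The frozen iteration (3.1) gives order five in every dimension with the same number of function values and factorizations.

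## References

[1] A.A. Albert. Power-associative rings. *Trans. Amer. Math. Soc.*, 64:552–593, 1948.

[2] S. Amat, S. Busquier, M. Grau-Sánchez and M.A. Hernández-Verón. On the efficiency of a family of Steffensen-like methods with frozen divided differences. *Comput. Methods Appl. Math.*, 17(2):187–199, 2017.

[3] J.C. Butcher. *Numerical Methods for Ordinary Differential Equations*, 3rd ed. Wiley, Chichester, 2016.

[4] M. Grau-Sánchez, M. Noguera and S. Amat. On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. arXiv:1110.2281, 2011.

[5] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[6] J.R. Sharma, H. Singh and S. Kumar. Development and analysis of an efficient Jacobian-free method for systems of nonlinear equations. *Math. Model. Anal.*, 30(2):254–276, 2025. https://doi.org/10.3846/mma.2025.21097

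[7] J.F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, Englewood Cliffs, 1964.
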